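# Cone-constrained Rank-one Approximation: Exact Asymptotics for Arbitrary Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-one models are often fitted to a noisy matrix or tensor under constraints on the factors, such as sparsity, positivity or discreteness. The resulting likelihood problem is usually analyzed by Gaussian comparison, which bounds its value by a sum of Gaussian widths. This bound has the right order, but in general the wrong constant.

We determine the value to leading order for i.i.d. Gaussian noise, arrays of any fixed order, and arbitrary closed cones, convex or not. It equals a Gaussian width in which the noise is revealed gradually and the chosen point must be forecast within an explicit error budget. The error is $o(w)$ as the width $w$ of the constraint set diverges, uniformly in the ambient dimensions and in the signal. This gives an asymptotically exact form of Chevet's inequality for the norm of a Gaussian matrix between arbitrary normed spaces of diverging normalized width. It also gives the ground state energy of bipartite and multipartite spin glasses on arbitrary configuration spaces. The formula is variational, and we give neither a convergence rate nor an algorithm.

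## 1 Introduction

In principal component analysis, biclustering and tensor factorization, a data array is approximated by a product of vectors. These vectors are often known to be non-negative, monotone, sparse or binary up to scale. Each such restriction places a factor in a closed cone.

Deshpande, Montanari and Richard [11] studied a symmetric matrix whose single factor lies in a cone. They bounded the noise contribution to the likelihood in terms of the statistical dimension, and conjectured that the bound is asymptotically tight for convex cones. They left rectangular data for future work. We ask for the exact value in general: for every cone, for rectangular matrices, and for tensors.

Fix an order $d\ge2$. We observe
$$\mathbf X=\lambda\,u_0^1\otimes\cdots\otimes u_0^d+G, \tag{1}$$
where $G\in\mathbb R^{n_1\times\cdots\times n_d}$ has i.i.d. $\mathsf N(0,1)$ entries. The tuple $(u_0^1,\dots,u_0^d)$ belongs to a known non-empty compact set
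$$T\subseteq\mathbb S^{n_1-1}\times\cdots\times\mathbb S^{n_d-1}.$$
Separate cone constraints correspond to $T=\prod_i(\mathcal C_i\cap\mathbb S^{n_i-1})$. The problem of [11] corresponds to $d=2$ and $T=\{(u,u):u\in\mathcal C\cap\mathbb S^{n-1}\}$.

For $\sigma=(u^1,\dots,u^d)$ let $H(\sigma)=\langle G,u^1\otimes\cdots\otimes u^d\rangle$. Maximum likelihood maximizes $H+f$ over $T$, with $f(\sigma)=\lambda\prod_i\langle u^i,u_0^i\rangle$. We allow any continuous $f$, and set
$$M(T,f)=\mathbb E\max_{\sigma\in T}\{H(\sigma)+f(\sigma)\},\qquad w(T)=\mathbb E\max_{\sigma\in T}\langle g,\sigma\rangle, \tag{2}$$
where $g$ is a standard Gaussian vector. The Sudakov–Fernique inequality gives
$$\max f\le M(T,f)\le \max f+w(T). \tag{3}$$
For $d=2$ and $f=0$, the upper bound contains the Chevet–Gordon inequality [10, 14] and the bound of [11].

**Remark 1.1.** Widths do not determine $M$. Let $T=U_1\times U_2$ with large widths $w_1,w_2$. If the $U_i$ are spheres, then $M(T,0)\sim w_1+w_2$. If they are orthonormal bases, then $M(T,0)\sim(w_1^2+w_2^2)^{1/2}$. If they are hypercubes, $M(T,0)$ is the ground state energy of the bipartite Sherrington–Kirkpatrick model.

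The last example shows the difficulty. The covariance of $H$ is $\xi(r)=r^1\cdots r^d$, evaluated at the $d$ overlaps, and $\xi$ is not convex. Guerra's bound [15] and the Parisi formula [21, 19] therefore do not apply. For a long time only a one-sided bound was available [17].

Non-convex models were solved recently for centered Ising spins [8], Ising spins with external fields [4], independent spins with a general law [7], and spherical spins [5]. These results concern product measures and spheres. A general cone has no product structure and no symmetry, and its width can be unrelated to the ambient dimension.

The results are as follows.

**Value of the likelihood problem.** We define a quantity $\Lambda(T,f)$ that involves only linear Gaussian functionals of $\sigma$. We prove $M(T,f)=\Lambda(T,f)+o(w(T))$ as $w(T)\to\infty$, uniformly in $T$, $f$ and the dimensions.

**Product constraints and norms.** For product sets and $f=0$, the formula becomes a supremum of sums of $d$ constrained widths, one for each factor. This determines operator norms and injective norms of $G$ up to a factor $1+o(1)$, when the normalized width diverges.

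**Maximum likelihood estimator.** With probability exponentially close to one in $w(T)^2$, the estimator avoids any given compact set on which $\Lambda$ is suboptimal by a fixed fraction of $w(T)$.

**The two extremes.** For product sets and $f=0$, the value lies asymptotically between the $\ell_2$ norm and the $\ell_1$ norm of the vector of widths. Orthonormal bases attain the first. For $d=2$, convex cones attain the second.

All proofs are in the Supplementary Material.

## 2 Value of the likelihood problem

For $x\in[0,1]^d$ define
$$\vartheta(x)=(d-1)(x^1\cdots x^d)^{1/(d-1)},\qquad b(x)=1-\sum_ix^i+\vartheta(x).$$
We call $b$ the *budget*. For matrices it is $b(x)=(1-x^1)(1-x^2)$.

A *schedule* is a continuous, coordinatewise non-decreasing path $x:[0,1]\to[0,1]^d$ from $\mathbf 0$ to $\mathbf 1$, with $\sum_ix^i$ strictly increasing. Its coordinates are called *clocks*.

**Definition 2.1.** A *strategy* consists of a schedule and the following objects on a filtered probability space:

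- a continuous martingale $B=(B^1,\dots,B^d)$ started at $0$, with covariation $\operatorname{diag}(x^i(s)\mathrm I_{n_i})$;
- progressively measurable *forecasts* $a_s=(a_s^1,\dots,a_s^d)$ with $\|a^i_s\|\le1$;
- an $\mathcal F_1$-measurable point $\sigma=(u^1,\dots,u^d)\in T$.

Its *reward* is $\langle\sigma,B_1\rangle+f(\sigma)$. It is *admissible* if, almost surely,
$$\mathsf L(s):=\sum_{i=1}^d\int_s^1\|u^i-a^i_\tau\|^2\,\mathrm dx^i(\tau)\ \le\ b(x(s))\qquad\text{for all }s\in[0,1]. \tag{4}$$
We let $\Lambda(T,f)$ be the supremum of the expected reward over admissible strategies.

The vector $B_1$ is standard Gaussian. Without (4), the supremum would be the comparison bound $\mathbb E\max_\sigma\{\langle g,\sigma\rangle+f(\sigma)\}$. Our main result says that (4) accounts, to leading order, for everything that the comparison loses.

**Theorem 1.** *For every $d\ge2$ and $\varepsilon>0$ there is $C(\varepsilon,d)<\infty$ with the following property. For all dimensions, every non-empty compact $T\subseteq\prod_i\mathbb S^{n_i-1}$ and every continuous $f:T\to\mathbb R$,*
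$$|M(T,f)-\Lambda(T,f)|\le\varepsilon\,w(T)+C(\varepsilon,d). \tag{5}$$

The closest earlier formulas are Mourrat's martingale form of the Parisi formula [18], its ground state version [6], and its extension to convex multi-species models [9]. With $x^i(s)=s^{d-1}$ and $a_s=\mathbb E[\sigma\mid\mathcal F_s]$, the expectation of (4) is a constraint of the type in [6]. Here the constraint holds along each sample path, which accommodates inhomogeneous sets. The schedule is also optimized, which accommodates the non-convexity of $\xi$.

The proof attaches a free energy to each individual configuration, and shows that it is asymptotically smooth in the parameters of Guerra's interpolation. The interpolation remainder has no sign in general. We show that it has one sign when the Parisi measure is optimal, and the other sign when the schedule is optimal.

Several ingredients have precedents. Log-concavity of the tilted disorder is used in [4]. Prescribing the law of $\sigma$ parallels the prescribed empirical measure of [7]. We also use the control representation of [1] and a covariance estimate from stochastic localization [12]. Fitting the schedule to the overlaps is in the spirit of adaptive interpolation [3].

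## 3 Product constraints and norms

Let $U$ be a non-empty compact subset of a sphere, and let $L:[0,1]\to[0,\infty)$. Define the *constrained width*
$$w_L(U)=\sup\Big\{\mathbb E\langle u,W_1\rangle:\ \int_y^1\|u-a_\tau\|^2\mathrm d\tau\le L(y)\ \text{ for all }y,\text{ a.s.}\Big\}.$$
Here $W$ is a standard Brownian motion in some filtration, $a$ is a forecast, and $u\in U$ is measurable at time $1$.

Call $(L_1,\dots,L_d)$ *compatible* if $\sum_iL_i(x^i(s))\le b(x(s))$ along some schedule. Put
$$\Lambda^\times(U_1,\dots,U_d)=\sup_{\text{compatible }(L_i)}\ \sum_iw_{L_i}(U_i).$$

**Theorem 2.** *Inequality (5) holds for $T=U_1\times\cdots\times U_d$ and $f=0$ with $\Lambda^\times(U_1,\dots,U_d)$ in place of $\Lambda(T,0)$, for a possibly larger $C(\varepsilon,d)$.*

Thus each factor enters only through its own function $L\mapsto w_L(U_i)$. This function replaces the statistical dimension for a general cone.

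**Corollary 3.1.** *Let $\mathcal K_i\subset\mathbb R^{n_i}$ be compact convex sets containing $0$, scaled so that $\max_{u\in\mathcal K_i}\|u\|=1$. Put $w=\sum_iw(\mathcal K_i)$ and $U_i(\rho)=\{u\in\mathbb S^{n_i-1}:\rho u\in\mathcal K_i\}$. Then, for every $\varepsilon>0$,*
$$\Big|\,\mathbb E\max_{u^i\in\mathcal K_i}\langle G,u^1\otimes\cdots\otimes u^d\rangle-\sup_{\rho\in(0,1]^d}\rho_1\cdots\rho_d\,\Lambda^\times\big(U_1(\rho_1),\dots,U_d(\rho_d)\big)\Big|\le\varepsilon w+C(\varepsilon,d).$$

The expectation is at least $w/d$, so the relative error vanishes as $w\to\infty$. For $d=2$ and symmetric convex bodies, it is the expected operator norm of a Gaussian matrix between two arbitrary finite-dimensional normed spaces. Chevet's inequality determines that norm up to a factor of two.

## 4 Maximum likelihood estimator

Theorem 1 applies to every compact subset of $T$, and so it locates the estimator.

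**Corollary 4.1.** *Consider model (1), with $f(\sigma)=\lambda\prod_i\langle u^i,u_0^i\rangle$ and $w=w(T)\ge w_0(\varepsilon,d)$. Let $A\subseteq T$ be non-empty and compact, with $\Lambda(A,f)\le\Lambda(T,f)-\varepsilon w$. Then $A$ contains a maximum likelihood estimator with probability at most $2e^{-\varepsilon^2w^2/32}$.*

For example, $A$ can be the set of points whose overlaps with the signal are at least a given distance from a given vector. Whenever the variational problem has a well-separated optimal overlap vector, that vector gives the asymptotic estimation error.

## 5 A case study: the two extremes

Each admissible strategy gives an asymptotic lower bound on $M$. Two simple strategies explain the first two examples of Remark 1.1. For a closed convex cone $\mathcal C$, let $D(\mathcal C)=\mathbb E\|\mathsf P_{\mathcal C}(g)\|^2$ be its statistical dimension.

**Corollary 5.1.**

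*(a) Let $w_i=w(U_i)$. For fixed $d$, as $\sum_iw_i\to\infty$,*
$$(1-o(1))\Big(\sum_iw_i^2\Big)^{1/2}\le M(U_1\times\cdots\times U_d,0)\le\sum_iw_i .$$
*Orthonormal bases attain the lower bound.*

*(b) Let $d=2$ and $U_i=\mathcal C_i\cap\mathbb S^{n_i-1}$, for closed convex cones with $D(\mathcal C_1),D(\mathcal C_2)\to\infty$. Then*
$$M(U_1\times U_2,0)\sim\sqrt{D(\mathcal C_1)}+\sqrt{D(\mathcal C_2)},\qquad M(\{(u,u):u\in U_1\},0)\sim\sqrt{2D(\mathcal C_1)}.$$

In the normalization of [11], the last relation reads $\mathbb E\lambda_1(\mathbf Z;\mathcal C_n)\sim2\sqrt{\delta(\mathcal C_n)}$ when $n\delta(\mathcal C_n)\to\infty$. The general formula therefore reduces to the value conjectured there.

## References

[1] A. Auffinger, W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.*, 2015.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

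[3] J. Barbier, N. Macris. The adaptive interpolation method. *Probab. Theory Related Fields*, 2019.

[4] J. Boursier, J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.

[5] H.-B. Chen. Free energy of spherical vector spin glasses. arXiv:2611.00710.

[6] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine, J.-C. Mourrat. One-sided large deviations for the ground-state energy of spin glasses. arXiv:2603.06368.

[7] H.-B. Chen, F.-H. Ho, V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744.

[8] H.-B. Chen, V. Issa, J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. Preprint.

[9] H.-B. Chen, V. Issa, J.-C. Mourrat. The convex structure of the Parisi formula for multi-species spin glasses. arXiv:2508.06397.

[10] S. Chevet. Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$. *Séminaire sur la géométrie des espaces de Banach*, 1977–78.

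[11] Y. Deshpande, A. Montanari, E. Richard. Cone-constrained principal component analysis. *NIPS*, 2014.

[12] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.

[13] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[14] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[15] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.*, 2003.

[16] C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.

[17] J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.*, 2021.

[18] J.-C. Mourrat. Un-inverting the Parisi formula. arXiv:2308.10715.

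[19] D. Panchenko. The Parisi formula for mixed $p$-spin models. *Ann. Probab.*, 2014.

[20] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[21] M. Talagrand. The Parisi formula. *Ann. of Math.*, 2006.

---

# Supplementary Material

Section A collects the tools. Section B proves Theorem 1, Section C proves Theorem 2, and Section D proves the corollaries. The constants $C$, $c$ and those in $O(\cdot)$ depend only on $d$.

## A Preliminaries

### A.1 General facts

Besides the Sudakov–Fernique inequality, we use three published results.

**Log-concave concentration** [2]. Suppose that a probability measure has a log-concave density with respect to the standard Gaussian measure. Then every $\tau$-Lipschitz function $Y$ satisfies $\log\mathbb Ee^{\beta(Y-\mathbb EY)}\le\beta^2\tau^2/2$ for all real $\beta$, and $\operatorname{Var}Y\le\tau^2$.

**Majorizing measures** [20]. A finite subset $T$ of Euclidean space has nested partitions $\mathcal A_m$, with $|\mathcal A_m|\le2^{2^m}$, such that
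$$\sum_{m\ge0}2^{m/2}\operatorname{diam}A_m(\sigma)\le Cw(T)\quad\text{for all }\sigma\in T.$$
Here $A_m(\sigma)$ is the cell of $\mathcal A_m$ containing $\sigma$.

**Entropy and drift** [13, 16]. Let $W$ be a Brownian motion in some filtration and $E$ an event of positive probability. Under $\mathbb P(\cdot\mid E)$ we have $W=\widetilde W+\int\psi\,\mathrm ds$. Here $\widetilde W$ is a Brownian motion in the same filtration, and $\mathbb E[\int\|\psi\|^2\mathrm ds\mid E]\le2\log(1/\mathbb P(E))$.

A deterministic time change preserves admissibility and reward. We may therefore assume, when convenient, that
$$\sum_ix^i(s)+\vartheta(x(s))=(2d-1)s. \tag{6}$$
The clocks are then Lipschitz. For Lipschitz clocks write $\Sigma_s=\operatorname{diag}(\dot x^i(s)\mathrm I_{n_i})$, $\langle y,z\rangle_\Sigma=\langle y,\Sigma_sz\rangle$ and $\|y\|_\Sigma^2=\langle y,y\rangle_\Sigma$.

The function $y\mapsto b(y\mathbf 1)$ and its derivative vanish at $y=1$, and its second derivative is at least $1$ on $(0,1]$. Hence $b((1-\delta)\mathbf 1)\ge\delta^2/2$. In particular, a deterministic $\sigma$ with exact forecasts is admissible on the diagonal schedule. So $\Lambda$ satisfies the bounds (3) as well.

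Since $\vartheta$ is homogeneous and maximal at $\mathbf 1$, we also have
$$b((1-\delta)x)-(1-\delta)b(x)=\delta-\vartheta(x)\big[(1-\delta)-(1-\delta)^{\frac d{d-1}}\big]\ge b((1-\delta)\mathbf 1)\ge\frac{\delta^2}2. \tag{7}$$

We say that a strategy has *slack* $\eta$ if $\mathsf L(s)\le b(x(s))+\eta$ for all $s$.

**Lemma A.1.**

*(a) If a strategy has slack $\eta$ almost surely, its expected reward is at most $\Lambda(T,f)+\sqrt{2\eta}\,w(T)$.*

*(b) Let $E\in\mathcal F_1$ have positive probability. Under $\mathbb P(\cdot\mid E)$ there is a strategy with the same $x,a,\sigma$ whose expected reward is at least*
$$\mathbb E[\mathrm{reward}\mid E]-\sqrt{2d\log(1/\mathbb P(E))}.$$

*Proof.* (a) Put $\delta=\sqrt{2\eta}$. For $\delta\ge1$, use $\Lambda\ge\max f$. Otherwise run the strategy with clocks $(1-\delta)x$ and martingale $\sqrt{1-\delta}\,B$. Then reveal $\sigma$, and forecast it exactly while the clocks move diagonally to $\mathbf 1$ with independent noise. The new strategy is admissible by (7). Its expected reward drops by $(1-\sqrt{1-\delta})\,\mathbb E\langle\sigma,B_1\rangle\le\delta w(T)$.

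(b) Write $B=\int\Sigma^{1/2}\mathrm dW$, enlarging the space if needed, and replace $B$ by $\widetilde B=\int\Sigma^{1/2}\mathrm d\widetilde W$. Cauchy–Schwarz in each block gives $\|B_1-\widetilde B_1\|^2\le\int\|\psi\|^2\mathrm ds$. Finally, $\|\sigma\|^2=d$. ∎

### A.2 The recursion

Let $T$ be finite, $k\ge1$ and $\beta\ge1$. A *parameter* is a triple $\theta=(\sqrt t,\Delta,\zeta)$ with
$$t\in[0,1],\qquad \Delta_1,\dots,\Delta_k\in[0,\infty)^d,\qquad \beta^{-1}\le\zeta_1\le\dots\le\zeta_k\le1.$$
We identify $\zeta$ with the probability vector $\mu=(\mu_0,\dots,\mu_k)$ given by $\zeta_j=\sum_{l<j}\mu_l$. Put $\gamma_0=1$, $\gamma_j=\beta\zeta_j$ for $1\le j\le k$, and $\gamma_{k+1}=\beta$.

Let $g_0=G$, and let $g_j=(g_j^1,\dots,g_j^d)$ for $1\le j\le k$ be independent standard Gaussian vectors. For $\phi:T\to\mathbb R$ define
$$\mathcal H_\theta(\sigma)=\sqrt t\,H(\sigma)+\sum_{j=1}^k\sum_{i=1}^d\sqrt{\Delta_j^i}\,\langle g_j^i,u^i\rangle,$$
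$$F_k=\frac1\beta\log\sum_{\sigma\in T}e^{\beta(\mathcal H_\theta(\sigma)+\phi(\sigma))},\qquad F_{j-1}=\frac1{\gamma_j}\log\mathbb E_{g_j}e^{\gamma_jF_j}\quad(0\le j\le k).$$
Write $F(\theta,\phi)$ for the number $F_{-1}$.

Let $Q$ be the law of $(g_0,\dots,g_k,\sigma)$ that has density
$$e^{\beta(\mathcal H_\theta(\sigma)+\phi(\sigma)-F_k)}\prod_{j=0}^ke^{\gamma_j(F_j-F_{j-1})}$$
with respect to Gaussian measure times counting measure. Differentiating the recursion gives $\partial F/\partial\phi(\sigma)=Q(\sigma)$. It also shows that the gradient of $F_l$ in $(g_0,\dots,g_l)$ is the $Q$-conditional mean, given these variables, of the gradient of $\mathcal H_\theta(\sigma)$.

**Lemma A.2.**

*(a) Under $Q$ and given $\sigma$, the vector $(g_0,\dots,g_k)$ has a log-concave density with respect to Gaussian measure. This density is proportional to*
$$\exp\Big(\beta\mathcal H_\theta(\sigma)-\sum_{l=0}^k(\gamma_{l+1}-\gamma_l)F_l\Big). \tag{8}$$

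*(b) Given another pair $(\theta',\phi')$, put*
$$Y=\mathcal H_{\theta'}(\sigma)-\mathcal H_\theta(\sigma)+\sum_{j=1}^k\Big(1-\frac{\zeta_j}{\zeta_j'}\Big)(F_j-F_{j-1}).$$
*Then*
$$\log\mathbb E_Q\,e^{Y+(\phi'-\phi)(\sigma)}\le F(\theta',\phi')-F(\theta,\phi)\le\frac1\beta\log\mathbb E_Q\,e^{\beta(Y+(\phi'-\phi)(\sigma))}. \tag{9}$$

*Proof.* (a) Collecting terms gives (8). The function $\mathcal H_\theta(\sigma)$ is linear in the Gaussian variables, and each $F_l$ is convex by Hölder's inequality.

(b) Let $E_j=F_j'-F_j$, where primes refer to $(\theta',\phi')$. The definitions give
$$e^{\beta E_k}=\mathbb E_Q\big[e^{\beta(\mathcal H_{\theta'}-\mathcal H_\theta+\phi'-\phi)(\sigma)}\mid g_0,\dots,g_k\big],$$
$$e^{\gamma_j'E_{j-1}}=\mathbb E_Q\big[e^{\gamma_j'\{E_j+(1-\gamma_j/\gamma_j')(F_j-F_{j-1})\}}\mid g_0,\dots,g_{j-1}\big].$$
The map $\gamma\mapsto\gamma^{-1}\log\mathbb Ee^{\gamma(\cdot)}$ is non-decreasing, and all exponents lie in $[1,\beta]$. Replace all of them by $1$, or all of them by $\beta$, and iterate. ∎

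### A.3 Continuous time

Take Lipschitz non-decreasing clocks whose increment on $[(j-1)/k,j/k]$ is $\Delta_j$. They need not end at $\mathbf 1$. Let $B$ be a martingale with these clocks, and put $\gamma(s)=\gamma_j$ on the $j$-th interval. For fixed $G$, define
$$\Psi(1,z)=\frac1\beta\log\sum_\sigma e^{\beta(\sqrt tH(\sigma)+\langle\sigma,z\rangle+\phi(\sigma))}.$$
For $s$ in the $j$-th interval, define
$$\Psi(s,z)=\frac1{\gamma_j}\log\mathbb E\,e^{\gamma_j\Psi(j/k,\,z+B_{j/k}-B_s)}.$$
Then $\Psi(0,0)=F_0$. The function $\Psi$ is convex in $z$, has bounded spatial derivatives, and solves
$$\partial_s\Psi+\tfrac12\operatorname{tr}(\Sigma\nabla^2\Psi)+\tfrac\gamma2\|\nabla\Psi\|_\Sigma^2=0.$$
By convexity and Jensen's inequality, $F$ is non-decreasing in $\Delta$.

For a bounded progressive process $a$, let $Z=B+\int\gamma\Sigma a\,\mathrm ds$. Itô's formula gives
$$\Psi(1,Z_1)-\frac12\int_0^1\gamma\|a\|_\Sigma^2\,\mathrm ds=F_0-\frac12\int_0^1\gamma\|a-\nabla\Psi\|_\Sigma^2\,\mathrm ds+\int_0^1\langle\nabla\Psi,\mathrm dB\rangle, \tag{10}$$
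where $\nabla\Psi$ is evaluated at $(s,Z_s)$ and has norm at most $\sqrt d$. Thus $F_0$ is the supremum over $a$ of the expected left side, as in [1]. For fixed $a$, the left side is convex in $(\zeta,\phi)$. Hence $F_0$ and $F=\log\mathbb Ee^{F_0}$ are *jointly convex in $(\zeta,\phi)$*.

By Girsanov's theorem, $Q$ can be realized as follows. Draw $G$ from its $Q$-marginal. Solve $\mathrm dZ=\gamma\Sigma a\,\mathrm ds+\mathrm dB$ with $a_s=\nabla\Psi(s,Z_s)$. Finally draw $\sigma$ from the Gibbs weights in $\Psi(1,Z_1)$. The increments of $Z$ over the $k$ intervals are the vectors $\sqrt{\Delta_j^i}\,g_j^i$. For $s<1$,
$$a_s=\mathbb E_Q[\sigma\mid\mathcal F_s],\qquad \mathrm da_s=\nabla^2\Psi\,\mathrm dB_s,\qquad\nabla^2\Psi(s,Z_s)\succeq\gamma_1\operatorname{Cov}_Q(\sigma\mid\mathcal F_s). \tag{11}$$

For the last inequality, note that the Hessian at time $1$ is $\beta$ times the Gibbs covariance. On the $j$-th interval it equals
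$$\mathbb E_Q[\nabla^2\Psi(j/k,Z_{j/k})\mid\mathcal F_s]+\gamma_j\operatorname{Cov}_Q(a_{j/k}\mid\mathcal F_s).$$
Backward induction and the law of total covariance give the claim.

## B Proof of Theorem 1

The main step concerns finite sets of controlled cardinality.

**Proposition B.1.** *Let $\omega_N\to\infty$, and let $T_N$ be finite with $w(T_N)\le\omega_N$ and $\log|T_N|\le L_0\omega_N^2$ for a fixed $L_0$. Then $M(T_N,f_N)-\Lambda(T_N,f_N)=o(\omega_N)$ for any functions $f_N$.*

### B.1 Reduction to Proposition B.1

Both $M$ and $\Lambda$ satisfy (3). It therefore suffices to prove $M-\Lambda=o(w)$ along sequences with $w=w(T)\to\infty$.

Moving $\sigma$ by a distance $\eta$ changes $\mathsf L$ by at most $C\eta$. By Lemma A.1(a) and continuity of $f$, we may replace $T$ by a sufficiently fine finite net.

Fix an integer $J$, and choose $m_0$ with $w^2\le2^{m_0}<2w^2$. By the majorizing measure theorem, each $\sigma$ has a first index $m\in[m_0,m_0+J)$ for which
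$$2^{m/2}\operatorname{diam}A_m(\sigma)\le Cw/J. \tag{12}$$
The selected cells partition $T$, because the partitions are nested. They have diameter at most $C/J$. Choose a point $\sigma_A$ in each selected cell $A$, and let $T'$ be the set of these points. Then $\log|T'|\le L_0(J)w^2$.

Define
$$Y_A=\max_{\sigma\in A}\{\langle g,\sigma-\sigma_A\rangle+f(\sigma)\},\qquad Y_A'=\max_{\sigma\in A}\{H(\sigma)-H(\sigma_A)+f(\sigma)\},$$
and put $f'(\sigma_A)=\mathbb EY_A$.

We first compare the means. The gradient $\nabla H(\sigma_A)$ is standard Gaussian, except that its $d$ radial components coincide. So it can be coupled with $g$ at expected distance $O(1)$. The remainder in the first-order expansion of $\sigma\mapsto u^1\otimes\cdots\otimes u^d$ at $\sigma_A$ vanishes at $\sigma_A$ and is $C/J$-Lipschitz on $A$. By Sudakov–Fernique, its pairing with $G$ has expected maximal absolute value at most $Cw/J$. Hence
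$$|\mathbb EY_A'-\mathbb EY_A|\le Cw/J+C.$$

Both variables are $C\operatorname{diam}(A)$-Lipschitz in their Gaussian arguments. For a cell selected at index $m$, (12) shows that each deviates from its mean by more than $yw/J$ with probability at most $2e^{-cy^22^m}$. There are at most $2^{2^m}$ such cells. A union bound gives
$$\mathbb E\max_A|Y_A-f'(\sigma_A)|+\mathbb E\max_A|Y_A'-f'(\sigma_A)|\le Cw/J+C. \tag{13}$$
In particular, $|M(T,f)-M(T',f')|\le Cw/J+C$.

A strategy on $T$ gives one on $T'$ by replacing $\sigma$ with the chosen point of its cell. A strategy on $T'$ gives one on $T$ by replacing $\sigma_A$ with the maximizer in $Y_A$ for $g=B_1$. Each operation creates slack $C/J$, and its cost in reward is bounded by (13). Lemma A.1(a) yields
$$|\Lambda(T,f)-\Lambda(T',f')|\le Cw/\sqrt J+C.$$
Apply Proposition B.1 to $(T',f')$ with $\omega=w$, and then let $J\to\infty$. This proves Theorem 1.

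### B.2 The free energy of a single configuration

We now prove Proposition B.1, usually omitting the index $N$. Fix $K\ge1$ and $\kappa\le1/4$ with $1/\kappa$ an integer. Set
$$\beta=K\omega,\qquad k=\kappa^{-3}.$$
We will let $N\to\infty$, then $\kappa\to0$, then $K\to\infty$. The symbols $o_P$ and $O_P$ refer to $N\to\infty$ with $\kappa,K,L_0$ fixed. Constants $C_\kappa$ may also depend on $\kappa$.

Let $\Theta$ be the set of parameters satisfying
$$\Delta_j^i\in[\kappa/k,2],\qquad\mu_0\ge\kappa/2,\qquad\max_l\mu_l\le\kappa .$$
It is a compact polytope with non-empty interior.

Let $\pi$ be a probability measure on $T$, to be chosen later. Run the recursion on the support of $\pi$. Jensen's inequality gives $F(\theta,\phi)\ge\max\phi$. So $\phi\mapsto F(\theta,\phi)-\mathbb E_\pi\phi$ is coercive modulo constants, and has a minimizer. Normalize this minimizer so that $F=0$, and call it $-V_\theta$. Let $Q_\theta$ be the corresponding law. Then
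$$F(\theta,-V_\theta)=0,\qquad V_\theta\ge0,\qquad\sigma\sim\pi\ \text{ under }Q_\theta .$$

The lower bound in (9), with $\theta'=\theta$, gives $\mathbb E_\pi e^{V_\theta+\phi}\le e^{F(\theta,\phi)}$. By Markov's inequality, for any sequences $\theta$ and $\phi$,
$$V_\theta(\sigma)+\phi(\sigma)\le F(\theta,\phi)+O_P(1),\qquad\sigma\sim\pi. \tag{14}$$
Since $F(\theta,0)\le\beta^{-1}\log|T|+C_\kappa\beta$, the variables $V_\theta(\sigma)/\beta$ are tight.

Realize $Q_\theta$ as in Section A.3 with *staircase clocks*. That is, split the $j$-th time interval into $d$ equal pieces $I_j^1,\dots,I_j^d$, and on $I_j^i$ let only clock $i$ move, at constant speed. Write $\operatorname{av}_j^i$ for the time average over $I_j^i$, and define
$$r_j^i=r_j^i(\theta,\sigma)=\mathbb E_{Q_\theta}\big[\operatorname{av}_j^i\|a_s^i\|^2\ \big|\ \sigma\big]\quad(1\le j\le k),\qquad r_0=\mathbf 0,\quad r_{k+1}=\mathbf 1.$$
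For $0\le l\le k$, let $\sigma_l=(u_l^1,\dots,u_l^d)$ be a fresh sample from the conditional law of $\sigma$ given $g_0,\dots,g_l$. Put $R_l^i=\langle u^i,u_l^i\rangle$.

**Lemma B.2.** *For any sequence $\theta\in\Theta$, under $Q_\theta$,*
$$\operatorname{av}_j^i\|a_s^i\|^2=r_j^i+o_P(1),\qquad\operatorname{av}_j^i\langle u^i,a_s^i\rangle=r_j^i+o_P(1), \tag{15}$$
$$\mathbb E[F_j-F_{j-1}\mid\sigma]=\tfrac12\beta\zeta_j\langle\Delta_j,r_j\rangle+O_P(1), \tag{16}$$
$$(R_l^i-r_l^i)^2\le r_{l+1}^i-r_l^i+o_P(1). \tag{17}$$

*Proof.* By Itô's formula, the increment of $\Psi(s,Z_s)$ over $I_j^i$ is
$$\tfrac12\beta\zeta_j\Delta_j^i\operatorname{av}_j^i\|a_s^i\|^2$$
plus a martingale increment of variance at most $2$. Summing over $i$ gives (16).

The same increment is a $C_\kappa$-Lipschitz function of $(g_0,\dots,g_k)$. By Lemma A.2(a), its variance given $\sigma$ is at most $C_\kappa$. Since $\beta\zeta_j\Delta_j^i\to\infty$, the first relation in (15) follows.

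Fix $i$ and omit it from the notation. By (11) and the Itô isometry,
$$1\ge\mathbb E\|a_1\|^2\ge\gamma_1^2\,\Delta_j\operatorname{av}_j\mathbb E\|\operatorname{Cov}(u\mid\mathcal F_s)\|_F^2 .$$
So for an independent uniform time $s\in I_j$,
$$\mathbb E\|\operatorname{Cov}(u\mid\mathcal F_s)\|_{\rm op}\to0. \tag{18}$$
In particular $\langle u-a_s,a_s\rangle\to0$ in $L^2$. This gives the second relation in (15).

For (17), take independent uniform times $s\in I_l$ and $s'\in I_{l+1}$. Interpret $a_s$ as $0$ if $l=0$, and $a_{s'}$ as $u$ if $l=k$. By (18), each of
$$\langle u-a_{s'},u_l\rangle,\qquad\langle a_s,u_l-a_s\rangle,\qquad\langle a_s,a_{s'}-a_s\rangle$$
tends to zero in $L^2$. For the first, $u_l$ is independent of $u$ given $\mathcal F_{s'}$. For the second, $u_l$ has the law of $u$ given $\mathcal F_s$. The third is a conditional expectation of $\langle a_s,u-a_s\rangle$.

Thus, up to errors vanishing in $L^2$,
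$$R_l-\|a_s\|^2=\langle a_{s'}-a_s,u_l\rangle,\qquad\|a_{s'}-a_s\|^2=\|a_{s'}\|^2-\|a_s\|^2 .$$
Square the first identity and use $\|u_l\|=1$. Then average over $s,s'$, and apply Jensen's inequality and (15). ∎

Fix a countable dense set $\Theta_0\subset\Theta$. Let $e_N$ be any tight sequence of real random variables, defined jointly with $\sigma\sim\pi$. After passing to a subsequence, the family
$$\Big(e_N,\ \big(V_\theta(\sigma)/\beta,\ r(\theta,\sigma)\big)_{\theta\in\Theta_0}\Big)$$
converges in law. Call the limit $\big(e,(h(\theta),r(\theta))_{\theta\in\Theta_0}\big)$.

**Lemma B.3.** *Almost surely, $h$ extends to a $C^1$ function on $\Theta$ that is convex in $\zeta$. At every $\theta\in\Theta$ there are vectors $\mathbf 0=r_0\le r_1\le\dots\le r_k\le\mathbf 1$, equal to $r(\theta)$ when $\theta\in\Theta_0$, such that*
$$\begin{aligned}
\partial_{\zeta_j}h&=\tfrac12\langle\Delta_j,r_j\rangle,\\
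\partial_{\Delta_j^i}h&=\tfrac12\Big(1-\sum_{l\ge j}\mu_lr_l^i\Big)+O(\sqrt\kappa),\\
\partial_th&=\tfrac12\Big(1-\sum_{l}\mu_l\,\xi(r_l)\Big)+O(\sqrt\kappa)\qquad(t>0).
\end{aligned} \tag{19}$$
*If $\theta_N\to\theta$ in $\Theta$, then $V_{\theta_N}(\sigma)/\beta\to h(\theta)$ in law, jointly with the family above.*

*Proof.* Take $\theta,\theta'\in\Theta$, which may depend on $N$. Let $Y$ be as in Lemma A.2(b), with $\phi=-V_\theta$, and put $y(\sigma)=\mathbb E_{Q_\theta}[Y\mid\sigma]$.

The lower bound in (9), with $\phi'=-V_{\theta'}$, and Jensen's inequality give
$$\mathbb E_\pi e^{y+V_\theta-V_{\theta'}}\le1.$$
For fixed $\sigma$, the variable $Y$ is $C_\kappa\|\theta'-\theta\|$-Lipschitz in the Gaussian variables. The upper bound in (9) and Lemma A.2(a) therefore give
$$F(\theta',-V_\theta-y)\le C_\kappa\beta\|\theta'-\theta\|^2.$$
Applying (14) at $\theta'$, we obtain the two-sided estimate
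$$-O_P(1)\le V_{\theta'}(\sigma)-V_\theta(\sigma)-y(\sigma)\le C_\kappa\beta\|\theta'-\theta\|^2+O_P(1). \tag{20}$$

To compute $y$, use Gaussian integration by parts in the density (8):
$$\mathbb E[\langle g_j^i,u^i\rangle\mid\sigma]=\beta\sqrt{\Delta_j^i}\Big(1-\sum_{l\ge j}\mu_l\,\mathbb E[R_l^i\mid\sigma]\Big),$$
$$\mathbb E[H(\sigma)\mid\sigma]=\beta\sqrt t\Big(1-\sum_l\mu_l\,\mathbb E[\xi(R_l)\mid\sigma]\Big)+O(1).$$
Together with (16) and (20), these identities give
$$\Big|\frac{V_{\theta'}(\sigma)-V_\theta(\sigma)}\beta-\langle\mathsf D(\theta,\sigma),\theta'-\theta\rangle\Big|\le C_\kappa\|\theta'-\theta\|^2+o_P(1). \tag{21}$$
Here $\mathsf D$ is the bounded vector whose components along $\sqrt t$, $\Delta_j^i$ and $\zeta_j$ are, respectively,
$$\sqrt t\Big(1-\sum_l\mu_l\mathbb E[\xi(R_l)\mid\sigma]\Big),\qquad\frac12\Big(1-\sum_{l\ge j}\mu_l\mathbb E[R_l^i\mid\sigma]\Big),\qquad\frac12\langle\Delta_j,r_j\rangle.$$

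By (17), Cauchy–Schwarz and $\mu_l\le\kappa$,
$$\sum_l\mu_l|R_l^i-r_l^i|\le\sqrt\kappa+o_P(1). \tag{22}$$
The variables are bounded, so this also holds after taking expectations given $\sigma$. Relation (17) further shows that the limiting $r_l$ are non-decreasing in $l$.

Pass to a further subsequence along which $\mathsf D$ also converges jointly on $\Theta_0$. In the limit, (21) holds without its last term, simultaneously for all $\theta,\theta'\in\Theta_0$. So $h$ is Lipschitz and extends to $\Theta$.

Since $\Theta$ is a polytope with non-empty interior, it contains a ball of radius $\|\theta'-\theta\|/C_\kappa$ within distance $\|\theta'-\theta\|$ of $\theta$. Comparing the expansions at $\theta$ and $\theta'$ on this ball shows that the limiting $\mathsf D$ is Lipschitz. Hence $h$ is $C^1$, with gradient $\mathsf D$.

On $\Theta_0$, (19) follows from (22). At any other point, take a limit point of the vectors $r(\theta)$ along an approximating sequence in $\Theta_0$. The statement about $\theta_N$ follows from (21) and the boundedness of $\mathsf D$.

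Finally, suppose that $\theta,\theta'$ differ only in $\zeta$, and let $\bar\theta$ be their midpoint. Joint convexity gives $F(\bar\theta,-(V_\theta+V_{\theta'})/2)\le0$. By (14), $h(\bar\theta)\le(h(\theta)+h(\theta'))/2$ almost surely. Continuity then gives convexity in $\zeta$. ∎

### B.3 The interpolation

This subsection is deterministic. It applies to any function $h$ with the properties in Lemma B.3.

A *chain* $\ell$ is a sequence of affine functions $\ell_l(r)=\langle x_l,r\rangle-\vartheta_l$, for $0\le l\le k$, with
$$\mathbf 0=x_0\le\dots\le x_k=\mathbf 1,\qquad0=\vartheta_0\le\dots\le\vartheta_k=d-1.$$
We also require that the coefficients change by $O(\kappa)$ when $l$ changes by at most $1/\kappa$.

Let $\theta(t,\ell,\mu)$ be the parameter with $\Delta_j=(1-t)(x_j-x_{j-1})+(\kappa/k)\mathbf 1$. For $\mu$ in the range allowed by $\Theta$, define
$$\mathcal P(t,\ell,\mu)=h(\theta(t,\ell,\mu))-\frac{1-t}2\sum_l\mu_l(d-1-\vartheta_l)+\sum_l\mu_l^2,$$
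$$P(t,\ell)=\min_\mu\mathcal P(t,\ell,\mu).$$
The last sum in $\mathcal P$ is at most $\kappa$, and it makes $\mathcal P$ strictly convex in $\mu$. The minimizer is therefore unique. By the envelope theorem, the derivatives of $P$ for $0<t<1$ are those of $\mathcal P$ at this minimizer. At $t=1$, neither function depends on $\ell$, and we write $P(1)$.

For the vectors $r_l$ in (19), set
$$S_l=\sum_{j>l}\langle x_j-x_{j-1},r_j\rangle-(d-1-\vartheta_l),\qquad\text{so that }S_k=0.$$
Substitute (19) and sum by parts. For any other chain $\ell'$, we get
$$\partial_t\mathcal P=\frac12\sum_l\mu_l\big[\ell_l(r_l)-\xi(r_l)\big]+O(\sqrt\kappa), \tag{23}$$
$$\partial_\ell\mathcal P\cdot(\ell'-\ell)=\frac{1-t}2\Big\{\sum_l\mu_l\big[\ell_l(r_l)-\ell_l'(r_l)\big]+O(\sqrt\kappa)\Big\}, \tag{24}$$
$$\partial_{\mu_l}\mathcal P=\frac{1-t}2S_l+O(\kappa). \tag{25}$$
The errors do not grow with $k$, because the increments of each $x^i$ sum to one.

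At the minimizing $\mu$ we have
$$\sum_l\mu_lS_l\le\min_lS_l+\frac{C\kappa}{1-t}. \tag{26}$$
To see this, let $\mu'$ put mass $\kappa$ at $0$ and at each of $1/\kappa-1$ non-zero indices closest to a minimizer of $S$. The chain varies slowly, so $\sum_l\mu_l'S_l\le\min S+C\kappa$. First-order optimality in the direction $\mu'-\mu$, together with (25), gives (26).

**Lemma B.4.** *Suppose that $\max_m\ell_m(r)\ge\xi(r)-C\kappa$ for all $r\in[0,1]^d$. Then $P(1)\ge P(0,\ell)-C\sqrt\kappa$.*

*Proof.* The vectors $r_j$ and $x_j$ are non-decreasing. So, both for $m>l$ and for $m<l$,
$$S_l-S_m\ge\ell_m(r_l)-\ell_l(r_l).$$
Maximizing the right side over $m$ gives
$$\xi(r_l)-\ell_l(r_l)\le S_l-\min S+C\kappa .$$
By (23), (26) and boundedness,
$$\partial_tP\ge-C\sqrt\kappa-C\min\{1,\kappa/(1-t)\}.$$
Integrate over $t\in[0,1]$. ∎

For the opposite inequality we optimize the chain. Put $\rho_l=\kappa^{d(k-l)/(k-1)}$ for $1\le l\le k$. Consider all sequences
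$$\kappa\mathbf 1=q_1\le q_2\le\dots\le q_k=\mathbf 1\qquad\text{with }\xi(q_l)=\rho_l .$$
For such a sequence, let $\ell_0=0$, and let $\ell_l$ be the tangent affine function of $\xi$ at $q_l$. Thus
$$x_l^i=\rho_l/q_l^i,\qquad\vartheta_l=(d-1)\rho_l.$$
This is a chain. Indeed, $\nabla\xi$ is monotone, the coefficients of $\ell_1$ are $O(\kappa)$, and
$$\|q_{l+1}-q_l\|_1\le\log(\rho_{l+1}/\rho_l)\le C\kappa^2.$$

Let $\mathfrak C$ be the convex hull of these chains. It is compact. Concavity of the geometric mean gives
$$\vartheta_l\le\vartheta(x_l)\qquad\text{for every }\ell\in\mathfrak C. \tag{27}$$

**Lemma B.5.** *We have $P(1)\le\max_{\ell\in\mathfrak C}P(0,\ell)+C\sqrt\kappa$.*

*Proof.* The function $t\mapsto\max_{\ell\in\mathfrak C}P(t,\ell)$ is Lipschitz. Where it is differentiable, its derivative equals $\partial_tP(t,\ell)$ at any maximizing $\ell$. Let $\mu$ and $(r_l)$ correspond to this maximizer.

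Put $\tilde r_l=\kappa\mathbf 1+(1-\kappa)r_l$. The polygonal path through $\tilde r_0,\dots,\tilde r_k,\mathbf 1$ is non-decreasing. Choose points $q_l$ on it with $\xi(q_l)=\rho_l$, and let $\ell'\in\mathfrak C$ be their tangent chain.

The points $q_l$ and $\tilde r_l$ lie on one monotone path, so all coordinates of their difference have the same sign. The Hessian of $\xi$ has non-negative entries on $[0,1]^d$. Hence $\xi$ is convex on the segment joining them, and $\ell_l'(\tilde r_l)\le\xi(\tilde r_l)$. This also holds for $l=0$. Consequently
$$\ell_l'(r_l)\le\xi(r_l)+C\kappa .$$

By maximality, the derivative (24) is non-positive. Therefore
$$\sum_l\mu_l\ell_l(r_l)\le\sum_l\mu_l\ell'_l(r_l)+C\sqrt\kappa\le\sum_l\mu_l\xi(r_l)+C\sqrt\kappa.$$
By (23), $\partial_tP(t,\ell)\le C\sqrt\kappa$. Integrate over $t$. ∎

Each of the two arguments below applies to a further subsequence of any given subsequence. This suffices to bound the limits superior.

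### B.4 Proof that $\Lambda\le M+o(\omega)$

Take admissible strategies with expected reward at least $\Lambda-1$, parametrized as in (6). Let $\pi$ be the law of $\sigma$, and let $e_N=\langle\sigma,B_1\rangle/\beta$. Gaussian concentration shows that $e_N$ is bounded in $L^2$.

Define the chain $\ell^{(N)}$ by $x_l=x(l/k)$ and $\vartheta_l=\vartheta(x_l)$. Its coefficients have increments $O(1/k)$.

Given $r\in[0,1]^d$, choose $s$ with $\vartheta(x(s))=(d-1)\xi(r)$. The arithmetic–geometric mean inequality gives $\langle x(s),r\rangle\ge d\,\xi(r)$, and so
$$\langle x(s),r\rangle-\vartheta(x(s))\ge\xi(r).$$
Rounding $s$ to the grid shows that $\ell^{(N)}$ satisfies the hypothesis of Lemma B.4. Pass to a subsequence along which $\ell^{(N)}\to\ell$. The limit satisfies the same hypothesis.

Fix $\mu$ and let $\theta_N=\theta(0,\ell^{(N)},\mu)$. Apply (10) with $t=0$, $\phi=-V_{\theta_N}$, and the strategy's own clocks and forecasts. These clocks have smaller increments than those of $\theta_N$, so $F_0\le0$. Using $\Psi(1,Z_1)\ge\langle\sigma,Z_1\rangle-V_{\theta_N}(\sigma)$, we obtain
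$$\langle\sigma,B_1\rangle+\frac12\int_0^1\gamma\big(\|\sigma\|_\Sigma^2-\|\sigma-a\|_\Sigma^2\big)\mathrm ds\le V_{\theta_N}(\sigma)+O_P(1).$$
By admissibility, the integral equals
$$\beta\sum_l\mu_l\Big(d-\sum_ix_l^i-\mathsf L(l/k)\Big)\ \ge\ \beta\sum_l\mu_l(d-1-\vartheta_l).$$

In the limit, $e\le\mathcal P(0,\ell,\mu)$ almost surely. By continuity, this holds for all $\mu$ simultaneously. Lemma B.4 then gives
$$e\le P(1)+C\sqrt\kappa\le h(\theta_*)+C\sqrt\kappa, \tag{28}$$
where $\theta_*=\theta(1,\ell,\mu)$ for any fixed $\mu$.

At $\theta_*$, the linear fields have total variance $d\kappa$. Raising $\gamma_1,\dots,\gamma_k$ to $\beta$, and using Gaussian concentration for $G$, gives
$$F(\theta_*,f)\le M+\tfrac12+\beta^{-1}\log|T|+\tfrac12d\kappa\beta .$$
Combining this with (14) and (28) yields
$$\langle\sigma,B_1\rangle+f(\sigma)\le M+\omega\big(L_0/K+CK\sqrt\kappa+o_P(1)\big).$$
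The left side minus $M$ is at most $\beta e_N$, since $M\ge\max f$. As $e_N$ is bounded in $L^2$, we may take expectations:
$$\limsup_N\frac{\Lambda-M}\omega\le\frac{L_0}K+CK\sqrt\kappa .$$
Let $\kappa\to0$ and then $K\to\infty$.

### B.5 Proof that $M\le\Lambda+o(\omega)$

Let $\sigma_*$ be a measurable maximizer of $H+f$, and let $\pi$ be its law. Put $e_N=(M-f(\sigma))/\beta\ge0$.

At $t=1$, Jensen's inequality gives $F_0\ge H(\sigma_*)-V_\theta(\sigma_*)$. Hence $\mathbb Ee^{H(\sigma_*)-V_\theta(\sigma_*)}\le1$. Also $H(\sigma_*)+f(\sigma_*)=M+O_P(1)$. It follows that
$$e_N\le V_\theta(\sigma)/\beta+o_P(1).$$
So $e_N$ is tight, and $e\le P(1)$ almost surely.

By Lemma B.5 and (26), almost surely there are $\ell\in\mathfrak C$ and $\mu$ such that
$$\mathcal P(0,\ell,\mu)>e-C\sqrt\kappa,\qquad\sum_l\mu_lS_l<\min_lS_l+C\kappa. \tag{29}$$
By (19), $S_l$ is within $O(\kappa)$ of a continuous function of $(\ell,\mu)$. After increasing $C$, we can therefore take $(\ell,\mu)$ in a fixed countable dense set. We choose $\Theta_0$ to contain all the corresponding parameters $\theta(0,\ell,\mu)$.

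Some deterministic pair then satisfies (29) with positive probability. Fix this pair, and let $\theta=\theta(0,\ell,\mu)$. The inequalities in (29) are strict. By the portmanteau theorem, their finite-$N$ versions hold with $\pi$-probability bounded away from zero. In these versions $h$, $r$ and $e$ are replaced by $V_\theta(\sigma)/\beta$, $r(\theta,\sigma)$ and $e_N$.

We build a strategy from $(B,a,\sigma)$ in the staircase realization of $Q_\theta$. Put $\Gamma=-\min_lS_l\ge0$.

*Reward.* Let $p(\sigma)$ be the Gibbs weight of the sampled point. Since $\mathbb E[1/p(\sigma)]\le|T|$,
$$\langle\sigma,Z_1\rangle-V_\theta(\sigma)\ge\Psi(1,Z_1)-\beta^{-1}(\log|T|+O_P(1)).$$
Here $F_0=0$, so (10) gives $\Psi(1,Z_1)=\frac12\int\gamma\|a\|_\Sigma^2\,\mathrm ds+O_P(1)$. Substitute $Z_1=B_1+\int\gamma\Sigma a\,\mathrm ds$ and use (15). This gives
$$\frac{\langle\sigma,B_1\rangle}\beta\ge\frac{V_\theta(\sigma)}\beta-\frac12\sum_j\zeta_j\langle\Delta_j,r_j\rangle-\frac{L_0}{K^2}-o_P(1).$$
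Summation by parts gives
$$\sum_j\zeta_j\langle\Delta_j,r_j\rangle=\sum_l\mu_l(S_l+d-1-\vartheta_l)+O(\kappa).$$
Moreover, $\max_{\sigma\in T}\langle\sigma,B_1\rangle\le2\omega$ with probability tending to one.

By (29), there is therefore an event $E_N$, with probability bounded away from zero, on which
$$\frac2K\ \ge\ \frac{\langle\sigma,B_1\rangle}\beta\ \ge\ e_N+\frac\Gamma2-\frac{L_0}{K^2}-C\sqrt\kappa . \tag{30}$$
We may also require that all errors in (15) be at most $\kappa$ on $E_N$.

*Constraint.* Since $e_N\ge0$, (30) gives
$$\Gamma\le4/K+2L_0/K^2+C\sqrt\kappa.$$
The clocks end at $(1+\kappa)\mathbf 1$. Divide them by $1+\kappa$, and divide $B$ by $\sqrt{1+\kappa}$, to obtain a strategy.

For $s\in[l/k,(l+1)/k]$, the new clocks are within $O(\kappa)$ of $x_l$. By (15) and (27), on $E_N$,
$$\begin{aligned}
\mathsf L(s)&\le\sum_{j>l}\langle x_j-x_{j-1},\mathbf 1-r_j\rangle+C\kappa\\
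&=1-\sum_ix_l^i+\vartheta_l-S_l+C\kappa\\
&\le b(x_l)+\Gamma+C\kappa .
\end{aligned}$$
The function $b$ is Hölder continuous with exponent $1/(d-1)$. So on $E_N$ the strategy has slack
$$\eta=C\big(1/K+L_0/K^2+\kappa^{1/d}\big).$$

By (30), its reward on $E_N$ is at least $M-\omega(L_0/K+CK\sqrt\kappa)$. Condition on $E_N$ using Lemma A.1(b), at a cost that is bounded in $N$. Then remove the slack using Lemma A.1(a). We obtain
$$\limsup_N\frac{M-\Lambda}\omega\le\frac{L_0}K+CK\sqrt\kappa+\sqrt{2\eta}.$$
Let $\kappa\to0$ and then $K\to\infty$. This completes the proof of Proposition B.1, and hence of Theorem 1. ∎

## C Proof of Theorem 2

Given compatible functions $L_i$, take independent constructions for the widths $w_{L_i}(U_i)$, and run them along the schedule that witnesses compatibility. The result is admissible. Hence $\Lambda^\times\le\Lambda$.

Conversely, take an admissible strategy. In its own clock, each block $B^i$ is a Brownian motion. The loss of that block from clock time $y$ onward is a random function $\widehat L_i(y)$. It is $4$-Lipschitz and vanishes at $1$.

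Fix a small $\eta>0$. By Arzelà–Ascoli, the sample space splits into at most $N_\eta$ events, on each of which every $\widehat L_i$ is determined up to uniform error $\eta$. The number $N_\eta$ depends only on $\eta$ and $d$.

Average Lemma A.1(b) over these events and use Jensen's inequality. Conditioning on a suitable one loses at most $\sqrt{2d\log N_\eta}$ in expected reward. Choose a realization $(L_1,\dots,L_d)$ of the losses in this event that satisfies (4). The conditioned strategy has $\widehat L_i\le L_i+\eta$ almost surely.

Now apply the construction of Lemma A.1(a) with $\delta=\sqrt{2d\eta}$. The new losses are bounded by the deterministic functions
$$L_i'(y)=\begin{cases}(1-\delta)\big(L_i(y/(1-\delta))+\eta\big),&y<1-\delta,\\0,&y\ge1-\delta.\end{cases}$$
These functions are compatible by (7). The expected reward of block $i$ is at most $w_{L_i'}(U_i)$. Therefore
$$\Lambda\le\Lambda^\times+\sqrt{2d\eta}\,w(T)+\sqrt{2d\log N_\eta}.$$
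Choose $\eta$ small and apply Theorem 1. ∎

## D Proofs of the corollaries

**Proof of Corollary 3.1.** Let $Y_\rho$ be $\rho_1\cdots\rho_d$ times the maximum of $H$ on $\prod_iU_i(\rho_i)$. The maximum of $H$ on $\prod_i\mathcal K_i$ equals $\max\{0,\sup_\rho Y_\rho\}$. Its mean is at most $Cw$, by Sudakov–Fernique.

The sets $U_i(\rho)$ grow as $\rho$ decreases. Restricting each $\rho_i$ to the powers of $1-\delta$ therefore loses at most a factor $(1-\delta)^d$. On this grid,
$$\sum_\rho\operatorname{Var}Y_\rho\le\sum_\rho\prod_i\rho_i^2\le\delta^{-d}.$$
Since $\mathbb EY_\rho\ge0$, the expected maximum is within $C\delta w+\delta^{-d/2}$ of $\sup_\rho\mathbb EY_\rho$.

Apply Theorem 2 for each $\rho$. Its error is uniform after multiplication by $\prod_i\rho_i$, because $\rho_iw(U_i(\rho_i))\le w(\mathcal K_i)$. Finally choose $\delta$ small. ∎

**Proof of Corollary 4.1.** For large $w$, Theorem 1 gives $M(T,f)-M(A,f)\ge\varepsilon w/2$. If $A$ contains a maximizer, then one of two events occurs. Either the maximum over $A$ exceeds its mean by at least $\varepsilon w/4$, or the maximum over $T$ falls below its mean by at least that amount. Both maxima are $1$-Lipschitz in $G$, so each event has probability at most $e^{-\varepsilon^2w^2/32}$. ∎

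**Proof of Corollary 5.1.** The upper bounds follow from (3). For (b), we also use $w(\mathcal C\cap\mathbb S^{n-1})\le\sqrt{D(\mathcal C)}$.

(a) Put $y^i=w_i^2/\sum_jw_j^2$. Move the clocks linearly from $\mathbf 0$ to $y$, with zero forecasts. At that time, choose each $u^i$ to maximize its inner product with $B^i$. Forecast it exactly while the clocks move linearly to $\mathbf 1$.

On the first segment, $\mathsf L=1-\sum_ix^i\le b(x)$. On the second, $x=\tau\mathbf 1+(1-\tau)y$ satisfies
$$\prod_ix^i\ge\tau^{d-1},\qquad\sum_ix^i=1+(d-1)\tau,$$
so $b(x)\ge0=\mathsf L$. The strategy is admissible. Its expected reward is $\sum_i\sqrt{y^i}\,w_i=(\sum_iw_i^2)^{1/2}$, and Theorem 1 gives the lower bound.

For orthonormal bases, $H$ consists of $\prod_in_i$ independent standard Gaussian variables. So $M\sim(2\sum_i\log n_i)^{1/2}\sim(\sum_iw_i^2)^{1/2}$.

(b) Let $\mathcal C$ be a closed convex cone with $D=D(\mathcal C)\to\infty$, and let $W$ be a Brownian motion. Put
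$$\Pi=\mathsf P_{\mathcal C}(W_1),\qquad m_s=\mathbb E[\Pi\mid W_s].$$
The Jacobian of $\mathsf P_{\mathcal C}$ is almost everywhere symmetric, with spectrum in $[0,1]$. The conditional Poincaré inequality and Gaussian integration by parts give
$$\mathbb E\|\Pi-m_s\|^2\le(1-s)\,\mathbb E\|\nabla\mathsf P_{\mathcal C}(W_1)\|_F^2\le(1-s)\,\mathbb E\langle W_1,\Pi\rangle=(1-s)D .$$
Both $\|\Pi\|$ and $\|\Pi-m_s\|$ are $2$-Lipschitz functions of standard Gaussian variables.

Take $u=\Pi/\|\Pi\|$, or an arbitrary unit vector of $\mathcal C$ if $\Pi=0$. Let $a_s$ be the projection of $m_s/\sqrt D$ onto the unit ball. Then $\|u-a_s\|$ is at most $\sqrt{1-s}$ plus an error whose $L^2$ norm is $O(D^{-1/2})$, uniformly in $s$. Consequently
$$\sup_s\Big\{\int_s^1\|u-a_\tau\|^2\mathrm d\tau-\frac{(1-s)^2}2\Big\}=o_P(1),\qquad\langle u,W_1\rangle=\sqrt D+O_P(1).$$

Use the schedule $x(s)=(s,s)$, whose budget is $(1-s)^2$. For the product set, apply this construction to $B^1$ and $B^2$ separately. For the diagonal set, apply it once to $W=(B^1+B^2)/\sqrt2$, and use the same point and forecast in both blocks.

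With probability tending to one, the slack is $o(1)$. The rewards are asymptotic to $\sqrt{D(\mathcal C_1)}+\sqrt{D(\mathcal C_2)}$ and $\sqrt{2D(\mathcal C_1)}$, respectively. Lemma A.1 and Theorem 1 give the lower bounds. ∎
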